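# DISTRIBUTION-FREE LEARNING OF MONOTONIC CUBIC LATTICES BY ANY MONOTONIC MODEL IS NP-HARD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A monotonic lattice with few Kronecker-factored terms is cheap to store and evaluate, and one would like to learn it with a model that is itself monotonic. We show that, for worst-case input distributions and under standard complexity assumptions, no choice of model makes this efficient. Monotonic polynomials of degree three on $\{0,1\}^D$ can be learned by linear regression. Yet unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm learns them from noiseless examples with a monotonic hypothesis, even to 51% accuracy. The hypothesis may be an arbitrary circuit and needs no certificate. Degree three is the exact threshold. Under the randomized exponential time hypothesis, monotonic lattices with $O(D)$ Kronecker-factored terms and $O(D)$ vertices per feature require time $2^{D/\mathrm{polylog}\,D}$. This matches the full look-up table up to polylogarithmic factors in the exponent. The obstacle persists when training is free: an efficiently evaluable architecture that guarantees monotonicity and approximates all monotonic cubic targets at polynomial size exists if and only if $\mathrm{coNP}\subseteq\mathrm{NP}/\mathrm{poly}$.

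## 1 INTRODUCTION

Monotonicity is often a requirement on a deployed model: raising a feature must never lower the prediction, including on inputs unlike the training data. Monotonic lattice regression (Gupta et al., 2016) meets this requirement and can express every monotonic function on a grid, but its size is exponential in the number of features. Morioka et al. (2021) replace the table by a sum of Kronecker-Factored Lattice (KFL) terms. Their expressiveness result concerns arbitrary sums, while their training procedure makes each term monotonic separately. This leaves a basic question. If the target is a short sum that is monotonic as a whole, can it be learned efficiently by a monotonic model of some kind?

Many kinds have been proposed. They include min-max networks (Sill, 1997), lattice ensembles and deep lattice networks (Canini et al., 2016; You et al., 2017), and Lipschitz networks with a linear residual (Nolte et al., 2023). Other methods verify a trained network (Liu et al., 2020) or correct it at prediction time (Sivaraman et al., 2020). Under the uniform distribution, Lange et al. (2022) learn arbitrary monotonic Boolean functions with a monotonic hypothesis about as fast as the best unconstrained learners.

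The negative results we know of have a narrower scope. Sums of nondecreasing products miss some monotonic tensors (McCormack, 2025). Circuits and networks built from monotonic gates can need exponential size (Tardos, 1988; Mikulincer & Reichman, 2022; Cavalar et al., 2025). Learning monotone formulas by small monotone circuits takes quasipolynomial time under the randomized exponential time hypothesis (Cavalar et al., 2026). Like the hardness results of Pitt & Valiant (1988), these fix the form of the model. Lower bounds for restoring monotonicity assume black-box access (Awasthi et al., 2014; Gergatsouli et al., 2020). Cryptographic lower bounds (Dachman-Soled et al., 2009) use targets that are equally hard for unconstrained learners.

This paper assumes only that the learned model is monotonic and can be evaluated. Our targets are easy for unconstrained learners, so the whole cost comes from the monotonicity requirement. To our knowledge, no NP-hardness result of this kind was known. For wholly unconstrained hypotheses there are barriers to proving one (Applebaum et al., 2008).

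We prove four results: (1) distribution-free weak learning of monotonic cubic lattices with monotonic hypotheses is NP-hard under randomized reductions; (2) under the randomized exponential time hypothesis it takes nearly exponential time, both for binary lattices of some constant degree and for sums of $O(D)$ KFL terms of size $O(D)$; (3) a polynomial-size monotonic architecture for cubic targets exists exactly when $\mathrm{coNP}\subseteq\mathrm{NP}/\mathrm{poly}$; and (4) two elementary upper bounds show that degree two is tractable, and that for bounded targets the model size need be exponential only in the number of terms.

## 2 NOTATION AND OVERVIEW OF MONOTONIC LEARNING

A *lattice* with $D$ features and size $V$ is a real function on the grid $\{0,\ldots,V-1\}^D$. It is *monotonic* if $\mathbf x\le\mathbf x'$ entrywise implies $f(\mathbf x)\le f(\mathbf x')$. It suffices to check this on *edges*, the pairs with $\mathbf x'=\mathbf x+\mathbf e_d$ for a one-hot vector $\mathbf e_d$. Multilinear interpolation preserves monotonicity (Gupta et al., 2016), so we work only with vertices.

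The class $\mathrm{KFL}(V,M)$ consists of sums of $M$ products $\prod_d w_d(\mathbf x[d])$ with arbitrary real factors. A lattice has *degree* at most $k$ if it agrees on the grid with a polynomial of total degree at most $k$. Monomials are products, so such a lattice lies in $\mathrm{KFL}(V,\binom{D+k}{k})$.

| Symbol | Description |
|---|---|
| $D,\ V,\ M$ | Number of features, vertices per feature, and KFL terms |
| $(P_1,P_0)$ | Distributions of positive and negative examples |
| $\mathrm{adv}(h)$ | Advantage of the hypothesis $h$ |
| $\mathcal C_1,\mathcal C_2,\mathcal C_3$ | Classes of monotonic targets |
| $\varphi,\ n$ | A 3-CNF formula and a bound on its number of clauses |

Table 1: Main symbols

A *task* is a pair $(P_1,P_0)$ of distributions on the grid. An example consists of a uniform label $\ell\in\{0,1\}$ and a point drawn from $P_\ell$. A lattice $f$ *fits* the task if $f=\ell$ on the support of $P_\ell$ for both labels. The *advantage* of a hypothesis $h$ with values in $[0,1]$ is

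$$\mathrm{adv}(h)=\mathbb E_{P_1}h-\mathbb E_{P_0}h .$$

A classifier has accuracy $(1+\mathrm{adv}(h))/2$. A regressor has mean squared error at least $1/4-\mathrm{adv}(h)/2$, while the best constant has error $1/4$. So beating a constant in either sense requires positive advantage. Clipping to $[0,1]$ preserves monotonicity and cannot increase squared error.

A *monotonic $\gamma$-learner* for a class $\mathcal C$ is a randomized algorithm that receives $D$, $V$ and independent examples, and outputs a Boolean circuit computing some $h$ with values in $[0,1]$. Whenever a member of $\mathcal C$ fits the task, $h$ must be monotonic and have advantage at least $\gamma$, with probability at least $2/3$. On other tasks the learner need only respect its time bound $T(D)$. All time and size bounds are taken to be nondecreasing.

Without the monotonicity requirement, targets of constant degree are learned in polynomial time. One solves a linear system for the coefficients and thresholds at $1/2$, and generalization follows from the VC bound (Blumer et al., 1989). With the requirement, fitting the full monotonic table takes time $V^{O(D)}$.

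## 3 THE COST OF A MONOTONIC MODEL

Our targets take the value 1 on a set of "low" points and the value 0 on a set of "high" points. This is consistent with monotonicity if every increasing path between the two sets is blocked. The next proposition turns such an obstruction into a formula. In it, $\tau$ measures progress from low to high, $Q$ counts violated constraints, and $G$ pays for any change in $Q$. Overriding a function by a large monotonic term is a familiar device from slice functions (Berkowitz, 1982).

**Proposition 1.** *Let $G,Q$ be integer-valued lattices and $\tau$ a real-valued lattice. Call an edge $(\mathbf x,\mathbf x')$ flat if $G(\mathbf x')=G(\mathbf x)$. Suppose that:*

1. *$G$ and $\tau$ are monotonic, and $Q\ge0$.*
2. *$Q(\mathbf x')=Q(\mathbf x)$ on every flat edge.*
3. *On every flat edge with $Q(\mathbf x)=0$, either $\tau(\mathbf x')\le1/7$ or $\tau(\mathbf x)\ge6/7$.*

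*Let $\psi(s)=12s^2-8s^3-3s$ and $K\ge2\max|3Q\tau-\psi(\tau)|$. Then*

$$f=1+KG+3Q\tau-\psi(\tau)\tag{1}$$

*is monotonic. At a point with $G=Q=0$, it equals $1$ if $\tau=0$ and equals $0$ if $\tau=1$.*

*Proof of Proposition 1.* On an edge that is not flat, $KG$ rises by at least $K$ and the remaining terms fall by at most $K$. On a flat edge,

$$f(\mathbf x')-f(\mathbf x)=\int_{\tau(\mathbf x)}^{\tau(\mathbf x')}\big(3Q(\mathbf x)-\psi'(s)\big)\,ds,\qquad \psi'(s)=24s(1-s)-3 .$$

If $Q(\mathbf x)\ge1$, the integrand is nonnegative because $\psi'\le3$. If $Q(\mathbf x)=0$, condition 3 gives $s(1-s)\le6/49<1/8$ throughout the interval, so $\psi'<0$ there. The last claim follows from $\psi(0)=0$ and $\psi(1)=1$. $\square$

### 3.1 TASKS THAT ENCODE SATISFIABILITY

For a constant $c$, we use three classes of targets:

- $\mathcal C_1$: monotonic lattices with $V=2$ and degree at most $3$.
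- $\mathcal C_2$: monotonic lattices with $V=2$ and degree at most $c$.
- $\mathcal C_3$: monotonic members of $\mathrm{KFL}(V,cD)$ with $V\le cD$ and $|f|\le(cD)^c$.

**Proposition 2.** *For every $\varepsilon>0$ there is a constant $c$ with the following property. For each $i\in\{1,2,3\}$, a polynomial-time algorithm takes $n\ge2$ and a 3-CNF formula $\varphi$ with at most $n$ clauses. It either correctly declares $\varphi$ unsatisfiable, or outputs polynomial-time samplers for a task $(P_1,P_0)$ such that:*

1. *If $\varphi$ is unsatisfiable, a member of $\mathcal C_i$ fits the task.*
2. *If $\varphi$ is satisfiable, there is a coupling of $\mathbf x\sim P_1$ and $\mathbf x'\sim P_0$ with $\Pr[\mathbf x\le\mathbf x']\ge1-\varepsilon$. Hence every monotonic hypothesis has advantage at most $\varepsilon$.*

*The parameters $D,V$ depend only on $n,\varepsilon,i$. We have $D\le n^c$ for $i=1$, and $D\le cn\log^cn$ for $i=2,3$.*

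The proof is in Appendix A. Positive examples encode random solutions of a linear system $A\mathbf z=\mathbf 0$ over a finite field, and negative examples encode random solutions of $A\mathbf z=\mathbf 1$. Both can be sampled by Gaussian elimination. A satisfying assignment gives a nonnegative shift that carries the first distribution to the second. If there is no satisfying assignment, the obstruction needed for Proposition 1 appears.

Hidden comparable pairs also underlie the query lower bound of Halevy & Kushilevitz (2007) for distribution-free monotonicity testing. Splitting a witness into two individually random parts is a form of secret sharing, which Hirahara (2022) used in a different way to prove NP-hardness of learning.

### 3.2 HARDNESS OF LEARNING

From now on, fix $\gamma\in(0,1]$ and let $c$ be the constant of Proposition 2 for $\varepsilon=\gamma/4$. The randomized exponential time hypothesis states that 3-SAT with $n$ clauses has no randomized $2^{o(n)}$-time algorithm (see Impagliazzo et al., 2001).

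**Theorem 3.**

1. *If $\mathcal C_1$ has a polynomial-time monotonic $\gamma$-learner, then $\mathrm{NP}=\mathrm{RP}$.*
2. *Under the randomized exponential time hypothesis, there is a constant $a$ such that neither $\mathcal C_2$ nor $\mathcal C_3$ has a monotonic $\gamma$-learner running in time $2^{O(D/\log^aD)}$.*

The proof is in Appendix A. One difficulty is that the learner may return a non-monotonic model when no target fits, and we cannot detect this. We therefore place the tasks of two formulas side by side. If exactly one is satisfiable, the data are still fitted by a monotonic target. The learned model then reveals which one through its values on mixed inputs, which take one half from a positive example and the other from a negative example.

### 3.3 ARCHITECTURES WITH A MONOTONICITY GUARANTEE

We now disregard training and ask only whether a small model exists. A *guaranteed architecture* specifies, for all $D,V,S$, a Boolean circuit of size $\mathrm{poly}(D,V,S)$. The circuit computes $h_\theta(\mathbf x)\in[0,1]$ from parameters $\theta\in\{0,1\}^S$ and a vertex $\mathbf x$, and every $h_\theta$ must be monotonic.

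This covers efficiently evaluable models that are monotonic by construction, whatever their layers do internally. It also covers unconstrained networks accompanied by an efficiently checkable proof of monotonicity. In that case, put the proof in $\theta$ and output 0 if the check fails.

The architecture *captures $\mathcal C$ at size $S(D)$* if every task fitted by a member of $\mathcal C$ has some $\theta\in\{0,1\}^{S(D)}$ with $\mathrm{adv}(h_\theta)\ge\gamma$.

**Theorem 4.**

1. *Some guaranteed architecture captures $\mathcal C_1$ at polynomial size if and only if $\mathrm{coNP}\subseteq\mathrm{NP}/\mathrm{poly}$.*
2. *If a guaranteed architecture captures $\mathcal C_2$ or $\mathcal C_3$ at size $S(D)$, then unsatisfiable 3-CNF formulas with $n$ clauses are recognized by nondeterministic circuits of size $\mathrm{poly}(n,S(cn\log^cn))$.*

The proof is in Appendix A. The inclusion in part 1 would collapse the polynomial hierarchy (Yap, 1983). If the circuits in part 2 need size $2^{\Omega(n)}$, then $S(D)=2^{O(D/\log^aD)}$ is impossible for every $a>c$.

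### 3.4 DEPENDENCE ON THE DEGREE AND THE NUMBER OF TERMS

The degree in Theorem 3 cannot be lowered. The following fact is elementary, and we record it to locate the threshold.

**Proposition 5.** *For every $\varepsilon>0$, monotonic lattices of the form $\sum_{i<j}f_{ij}(\mathbf x[i],\mathbf x[j])$ have a monotonic $(1-\varepsilon)$-learner with running time $\mathrm{poly}(D,V,1/\varepsilon)$. When $V=2$, each of them is a sum of $O(D^2)$ individually monotonic KFL terms.*

Thus termwise constraints lose nothing on binary lattices of degree two. At degree three, under the assumptions above, every efficient replacement for them fails on some task.

The members of $\mathcal C_3$ have $M=cD$ terms, so their lower bounds are $2^{M/\mathrm{polylog}\,M}$. A net argument shows that for model size this is the right dependence on $M$, up to polylogarithmic factors in the exponent.

**Proposition 6.** *Let $f\in\mathrm{KFL}(V,M)$ be monotonic with $|f|\le1$, and let $0<\varepsilon\le1$. Then $f$ is approximated within $\varepsilon$ at every vertex by a circuit of $O(DV(3D/\varepsilon)^M)$ min and max gates, whose inputs are constants and increasing threshold functions of single features.*

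Both proofs are in Appendix A.

## 4 DISCUSSION

Complexity assumptions are unavoidable here. Part 1 of Theorem 4 is an equivalence. For Theorem 3, if $\mathrm P=\mathrm{NP}$ then violated edges of a cubic can be found efficiently, and the ellipsoid method finds a monotonic cubic consistent with the sample.

The lower bounds tolerate small violations of monotonicity. Suppose we only require $h(\mathbf x)\le h(\mathbf x')+\gamma/8$ for all $\mathbf x\le\mathbf x'$. The same proofs apply with $\varepsilon=\gamma/8$, so rounding errors in evaluation do not matter.

Knowing the target does not help an algorithm that must always return a monotonic model. The cubic $f$ built for $\mathcal C_1$ is computed from $\varphi$ in polynomial time. Suppose a polynomial-time repair procedure always returns a monotonic circuit, and returns one within $1/3$ of $f$ whenever $f$ is monotonic. After clipping, its output has advantage at least $1/3$ if $\varphi$ is unsatisfiable and at most $\varepsilon$ otherwise. Taking $\varepsilon=1/10$ and sampling would give $\mathrm{NP}\subseteq\mathrm{BPP}$.

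These are worst-case results. The hard distributions have strongly dependent features, and we make no claim about product distributions or typical data sets. The results are therefore consistent with the good accuracy reported for KFL.

## 5 CONCLUSION

Requiring a monotonic hypothesis can turn a linear regression problem into an NP-hard one, regardless of how the hypothesis is represented. This happens as soon as three features interact. Under exponential-time assumptions, low Kronecker rank gives essentially no worst-case saving over the full table, either in training time or in the size of a model with a guarantee. Two questions remain: (1) which conditions on the input distribution make monotonic learning of low-rank lattices efficient, and (2) whether convexity constraints carry a similar cost.

## SUPPLEMENTAL MATERIAL

## A PROOFS

We use two published results.

**Fact A** (Dinur, 2007, with the occurrence reduction of Papadimitriou & Yannakakis, 1991). *There are constants $\delta>0$ and $b$, and a polynomial-time map from 3-CNF formulas $\varphi$ with at most $n$ clauses to 3-CNF formulas $\varphi'$ with at most $n\,\mathrm{polylog}\,n$ clauses, in which each variable occurs in at most $b$ clauses. If $\varphi$ is satisfiable, so is $\varphi'$. Otherwise every assignment violates at least a $\delta$ fraction of the clauses of $\varphi'$.*

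**Fact B** (walks on expanders; Ajtai et al., 1987). *For every $\delta>0$ there is a constant $k$ such that, given a set of $N$ elements, one can construct in polynomial time a list of nonempty subsets with the following properties. Each subset has at most $k$ elements, and each element lies in at most $k$ subsets. Every set of at least $\delta N/2$ elements meets at least $7/8$ of the subsets.*

Our samplers draw uniform elements of a prime field $\mathbb F_q$. Simulating these by fair coins introduces negligible error.

### A.1 A LINEAR SYSTEM

Apply Fact A to $\varphi$, and then Fact B to the clauses of $\varphi'$. Call the members of the resulting list *groups*, and let $U$ be their number. By repeating the list we may assume $U\ge2$.

For a group $u$, let $\mathrm{var}(u)$ consist of the variables of its clauses and one fresh variable private to $u$. Let $R_u$ be the set of assignments to $\mathrm{var}(u)$ that satisfy all clauses of $u$. A *window* is a single group, or two groups that share a variable. If the clauses of some window cannot be satisfied simultaneously, declare $\varphi$ unsatisfiable. Otherwise the fresh variable ensures $|R_u|\ge2$.

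Introduce an unknown $z_{u,\sigma}$ for each group $u$ and each $\sigma\in R_u$. For $I\subseteq\mathrm{var}(u)$ and $\alpha\in\{0,1\}^I$, put

$$\lambda_u=\sum_{\sigma\in R_u}z_{u,\sigma},\qquad p_u(I,\alpha)=\sum_{\sigma\in R_u:\ \sigma|_I=\alpha}z_{u,\sigma}.$$

Let $A$ be the matrix whose rows are the following linear forms:

- *Level rows:* $\lambda_u$, for every group $u$.
- *Comparison rows:* $p_u(I,\alpha)+\lambda_{u'}-p_{u'}(I,\alpha)$, for every ordered pair of distinct groups $u,u'$, every $I\subseteq\mathrm{var}(u)\cap\mathrm{var}(u')$ with $1\le|I|\le3$, and every $\alpha\in\{0,1\}^I$.

This is an exact-cover encoding in the style of Arora et al. (1997). All entries of $A$ are 0 or 1. Each group has boundedly many variables and shares variables with boundedly many groups. So $A$ has $m=O(U)$ rows and $m'=O(U)$ columns, and each row has at most $\kappa$ ones for an absolute constant $\kappa$. Also $U\le n\,\mathrm{polylog}\,n$.

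**Lemma 1.** *Let $q\ge11$ be prime.*

1. *If $\varphi$ is satisfiable, then $A\mathbf w=\mathbf 1$ over the integers for some $\mathbf w$ whose block $\mathbf w_u$ is one-hot for every group $u$.*
2. *If $\varphi$ is unsatisfiable and $\mathbf z\in\mathbb F_q^{m'}$ satisfies $A\mathbf z\in\{0,1\}^m$, then the fraction of groups with $\lambda_u=1$ is at most $1/8$ or at least $7/8$.*

*Proof of Lemma 1.* For part 1, take a satisfying assignment of $\varphi'$ and set the fresh variables to 0. Let $\mathbf w_u$ indicate its restriction to $\mathrm{var}(u)$. Then every $\lambda_u$ is 1, and $p_u(I,\alpha)=p_{u'}(I,\alpha)$ in every comparison row.

For part 2, work in $\mathbb F_q$ and call $\lambda_u\in\{0,1\}$ the level of $u$. Let $u,u',I,\alpha$ index a comparison row, and put $d=p_u(I,\alpha)-p_{u'}(I,\alpha)$. The rows for $(u,u')$ and $(u',u)$ give

$$d+\lambda_{u'}\in\{0,1\},\qquad -d+\lambda_u\in\{0,1\}.$$

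If the levels are equal, then $d\in\{0,1\}\cap\{0,-1\}$, so $d=0$. If $\lambda_u=1$ and $\lambda_{u'}=0$, then $d\in\{0,1\}$.

Call a set $I$ of one to three variables *mixed* if $I\subseteq\mathrm{var}(u)\cap\mathrm{var}(u')$ for some $u$ of level 1 and some $u'$ of level 0. For such a set define

$$\Delta(I,\alpha)=p_u(I,\alpha)-p_{u'}(I,\alpha).$$

By the previous paragraph, this lies in $\{0,1\}$ and does not depend on the choice of $u,u'$. Moreover $\sum_\alpha\Delta(I,\alpha)=\lambda_u-\lambda_{u'}=1$. There are at most $8<q$ terms, so exactly one assignment $\alpha_I$ has $\Delta(I,\alpha_I)=1$.

If $v\in I$, then $\{v\}$ is mixed. Summing $\Delta(I,\alpha)$ over the other variables of $I$ shows that $\alpha_{\{v\}}$ is the restriction of $\alpha_I$. Hence all the $\alpha_I$ are restrictions of one global assignment.

Now let a clause belong to a group $u$ of level 1 and to a group $u'$ of level 0, and let $I$ be its set of variables. If $\alpha$ falsifies the clause, the sums $p_u(I,\alpha)$ and $p_{u'}(I,\alpha)$ are empty, so $\alpha\ne\alpha_I$. The global assignment therefore satisfies every clause that belongs to groups of both levels.

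By Fact A, at least a $\delta$ fraction of the clauses are not of this kind. So for some level, at least a $\delta/2$ fraction of the clauses belong to no group of that level. By Fact B, at most $1/8$ of the groups have that level. $\square$

### A.2 THE HARD TASKS

*Proof of Proposition 2.* We give two encodings. In each, the algorithm first solves $A\mathbf z=\mathbf 1$ over $\mathbb F_q$. If there is no solution, it declares $\varphi$ unsatisfiable, which is correct by Lemma 1. We pad with features that are zero in all examples and ignored by the target, so that $D$ does not depend on $\varphi$.

**First encoding: the classes $\mathcal C_1$ and $\mathcal C_3$.** The features are $\mathbf x=(\mathbf z,\mathbf s)$, with one entry of $\mathbf z$ per column of $A$ and one entry of $\mathbf s$ per row. After padding, their number is $D_0\le n\,\mathrm{polylog}\,n$. Let $V=q$ be the least prime exceeding $\max(D_0/\varepsilon,\kappa,10)$, so that $V=O(D_0)$. Define the integer vector

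$$\mathbf y(\mathbf x)=A\mathbf z+q(\mathbf s-\kappa\mathbf 1).$$

Each entry is affine and monotonic in $\mathbf x$, involves at most $\kappa+1$ features, and has absolute value at most $2q^2$. Also $\mathbf y\equiv A\mathbf z\pmod q$.

To sample $P_\ell$, choose $\mathbf z\in\{0,\ldots,q-1\}^{m'}$ uniformly subject to $A\mathbf z\equiv(1-\ell)\mathbf 1\pmod q$. Then choose the unique $\mathbf s$ with $\mathbf y=(1-\ell)\mathbf 1$. Since $0\le(A\mathbf z)[j]<\kappa q$, each $\mathbf s[j]$ lies in $\{1,\ldots,\kappa\}$, so the point is on the grid.

Suppose $\varphi$ is satisfiable, and let $\mathbf w$ be as in Lemma 1. Draw $(\mathbf z,\mathbf s)\sim P_1$ and put $\mathbf z'=(\mathbf z+\mathbf w)\bmod q$. Then $\mathbf z'$ is a uniform solution of $A\mathbf z'\equiv\mathbf 1$, and it determines a sample $(\mathbf z',\mathbf s')$ of $P_0$. A coordinate of a uniform element of a subspace is either always zero or uniform. So with probability at least $1-m'/q\ge1-\varepsilon$, no coordinate of $\mathbf z$ equals $q-1$. In that event $\mathbf z'=\mathbf z+\mathbf w$ over the integers, and hence $\mathbf s'=\mathbf s$. This proves property 2.

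Suppose $\varphi$ is unsatisfiable. Define

$$G=\sum_{j}g(\mathbf y[j]),\quad g(y)=\frac{y(y-1)(2y-1)}6,\qquad Q=\sum_j\frac{\mathbf y[j](\mathbf y[j]-1)}2 .$$

Let $t$ be the mean of $\mathbf y$ over the $U$ level rows. Let $\tau=\rho(t)$, where $\rho$ is any increasing function with $\rho(0)=0$, $\rho(1)=1$, and $|\rho(t)-t|\le1/56$ on the grid.

We check the conditions of Proposition 1. We have $g(0)=0$ and $g(y+1)-g(y)=y^2$, so $G$ is integer-valued and monotonic. The lattice $Q$ is a nonnegative integer, and it vanishes exactly when $\mathbf y\in\{0,1\}^m$. Since $\tau$ is monotonic, condition 1 holds.

On a flat edge, every entry of $\mathbf y$ that changes must move from 0 to 1. This leaves $Q$ unchanged, which is condition 2. Each feature occurs in at most one level row, so on a flat edge $t$ rises by at most $1/U\le1/2$.

If also $Q=0$, Lemma 1 places $t$ in $[0,1/8]\cup[7/8,1]$ at both ends of the edge. Both ends must then lie in the same interval. Since $1/8+1/56=1/7$, condition 3 holds.

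Positive examples have $G=Q=\tau=0$. Negative examples have $G=Q=0$ and $\tau=1$. Thus (1) is monotonic and fits the task. We may take $K$ to be an explicit polynomial in $m$ and $q$, and then $|f|\le\mathrm{poly}(D_0)$.

For $\mathcal C_1$, take $\rho(t)=t$. Then $G,Q,\tau$ have degrees at most $3,2,1$, so $f$ has degree at most 3. Replace each feature by the sum of $q-1$ binary features, and write the examples in unary. This preserves monotonicity, degree, the fit and the coupling. The new number of features is $D_0(q-1)=\mathrm{poly}(n)$.

For $\mathcal C_3$, take $\rho(t)=(\beta^t-1)/(\beta-1)$ with $\beta>1$. This is admissible for $\beta$ close enough to 1, because the grid is finite. Since $t$ is affine in $\mathbf x$, each $\beta^{jt}$ is a single product of univariate functions. Hence $\tau$ has two KFL terms and $\psi(\tau)$ has at most four. Both $G$ and $Q$ have $O(m)$ monomials, and the pointwise product of two KFL terms is a KFL term. So $f\in\mathrm{KFL}(V,O(D_0))$.

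**Second encoding: the class $\mathcal C_2$.** Here we list allowed local values, as in the monotone encoding of constraint satisfaction of Göös & Pitassi (2014). Take $q=11$. For each group $u$, introduce a block with one binary feature per point of $\mathbb F_q^{R_u}$. Blocks have constant size, so there are $O(U)$ features before padding. A vertex $\mathbf x$ is a family of sets $X_u\subseteq\mathbb F_q^{R_u}$. For $\boldsymbol\zeta\in\mathbb F_q^{R_u}$ write

$$N(\boldsymbol\zeta)=\{\boldsymbol\zeta-\mathbf e_\sigma:\sigma\in R_u\}.$$

Two distinct points of $N(\boldsymbol\zeta)$ determine $\boldsymbol\zeta$, because their difference $\mathbf e_{\sigma'}-\mathbf e_\sigma$ determines $\sigma$ and $\sigma'$.

To sample $P_1$, take a uniform solution of $A\mathbf z=\mathbf 0$ and set $X_u=\{\mathbf z_u\}$. To sample $P_0$, take a uniform solution of $A\mathbf z=\mathbf 1$ and set $X_u=N(\mathbf z_u)$. If $\varphi$ is satisfiable, couple $\mathbf z$ with $\mathbf z+\mathbf w$. Since $\mathbf z_u\in N(\mathbf z_u+\mathbf w_u)$, property 2 holds with probability 1.

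Suppose $\varphi$ is unsatisfiable. For a window $W$, let $A_W$ consist of the rows that involve only groups of $W$, acting on the unknowns of those groups. Define two indicators:

- $\mathrm{up}_W(\mathbf x)=1$ if some $\boldsymbol\zeta$ with $A_W\boldsymbol\zeta=\mathbf 0$ has $\boldsymbol\zeta_u\in X_u$ for all $u\in W$.
- $\mathrm{down}_W(\mathbf x)=1$ if some $\boldsymbol\zeta$ with $A_W\boldsymbol\zeta=\mathbf 1$ has $X_u\subseteq N(\boldsymbol\zeta_u)$ for all $u\in W$.

The first is nondecreasing in $\mathbf x$ and the second is nonincreasing. Put

$$G=\sum_W(\mathrm{up}_W-\mathrm{down}_W),\qquad Q=\sum_W(2-\mathrm{up}_W-\mathrm{down}_W).$$

Call $u$ *large* if $|X_u|\ge2$, and let $\tau$ be the fraction of large groups. Condition 1 of Proposition 1 is clear. No indicator changes on a flat edge, which gives condition 2.

For condition 3, let $Q(\mathbf x)=0$. The one-group windows let us decode a vector $\mathbf z$. If $u$ is not large, then $X_u=\{\mathbf z_u\}$ for a point $\mathbf z_u$ of level 0. If $u$ is large, then $X_u\subseteq N(\mathbf z_u)$ for a unique point $\mathbf z_u$, and this point has level 1.

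Consider any window $W$, and write $\mathbf z_W$ for the corresponding blocks of $\mathbf z$. If all groups of $W$ are large, then $\mathrm{down}_W=1$ and uniqueness give $A_W\mathbf z_W=\mathbf 1$. Otherwise at most one group of $W$ is large. Let $\boldsymbol\zeta$ witness $\mathrm{up}_W=1$. Then $\mathbf z_W-\boldsymbol\zeta$ is zero or one-hot, so $A_W\mathbf z_W$ is zero or a column of $A_W$.

Every row of $A$ belongs to some window, so $A\mathbf z\in\{0,1\}^m$. Lemma 1 now gives $\tau\le1/8$ or $\tau\ge7/8$. An edge changes $\tau$ by at most $1/2$, so condition 3 follows.

It remains to check the fit. The clauses of each window are jointly satisfiable. As in part 1 of Lemma 1, this gives a vector $\mathbf w^W$ with one-hot blocks and $A_W\mathbf w^W=\mathbf 1$. On a positive example, $\mathbf z_W$ and $\mathbf z_W+\mathbf w^W$ witness the two indicators. On a negative example, $\mathbf z_W-\mathbf w^W$ and $\mathbf z_W$ do. So $G=Q=0$ on all examples. Moreover $\tau=0$ on positive examples, and $\tau=1$ on negative examples because $|R_u|\ge2$.

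Thus (1) is monotonic and fits the task. It is a sum of functions of at most three blocks each, so its degree is bounded by a constant. $\square$

### A.3 THE LOWER BOUNDS

*Proof of Theorem 3.* Suppose $\mathcal C_i$ has a monotonic $\gamma$-learner with time bound $T$. We first build a *selector*. It takes two formulas $\varphi,\tilde\varphi$ with at most $n$ clauses each, and if at least one is satisfiable, it returns a satisfiable one with high probability.

Apply Proposition 2 with $\varepsilon=\gamma/4$ to both formulas. If one is declared unsatisfiable, return the other. Otherwise we have tasks $(P_1,P_0)$ and $(\tilde P_1,\tilde P_0)$ with the same $D$ and $V$. Run the learner on the task

$$(P_1\times\tilde P_1,\ P_0\times\tilde P_0),$$

which has $2D$ features, and let $h$ be its output. Put

$$d=\mathbb E_{P_1\times\tilde P_1}h-\mathbb E_{P_0\times\tilde P_1}h,\qquad \tilde d=\mathbb E_{P_0\times\tilde P_1}h-\mathbb E_{P_0\times\tilde P_0}h .$$

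Using $O(1/\gamma^2)$ samples, estimate both within $\gamma/5$ with probability at least $0.99$. Return $\varphi$ if the estimate of $d$ is the smaller one, and $\tilde\varphi$ otherwise.

If both formulas are satisfiable, either answer is correct. Suppose exactly one is. The target belonging to the unsatisfiable formula, viewed as a function of all $2D$ features, lies in $\mathcal C_i$ and fits the combined task. So with probability at least $2/3$, $h$ is monotonic and

$$d+\tilde d=\mathrm{adv}(h)\ge\gamma .$$

If $\varphi$ is the satisfiable formula, apply its coupling to the first $D$ features and use the same sample of $\tilde P_1$ for the others. Monotonicity gives $d\le\gamma/4$, and hence $\tilde d\ge3\gamma/4$. If $\tilde\varphi$ is the satisfiable formula, its coupling gives $\tilde d\le\gamma/4$ and $d\ge3\gamma/4$ in the same way. In either case the answer is correct with probability greater than $0.6$. A majority vote over $O(\log n)$ independent runs reduces the error to $1/(10n)$.

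We finish with the self-reduction of Selman (1979) and Even et al. (1984). Given a formula with $n$ clauses, substitute both values for one variable, apply the selector to the two resulting formulas, and continue with the one returned. After at most $3n$ steps we have a complete assignment. Accept if it satisfies the original formula.

An unsatisfiable formula is never accepted, and a satisfiable one is accepted with probability at least $0.7$. The running time is $\mathrm{poly}(n,T(2D))$.

For $i=1$ and polynomial $T$, this puts 3-SAT in RP. For $i=2,3$ we have $D\le cn\log^cn$. If $T(D)=2^{O(D/\log^aD)}$ with $a>c$, the running time is $2^{o(n)}$. $\square$

*Proof of Theorem 4.* Suppose a guaranteed architecture captures $\mathcal C_i$ at size $S(D)$. Given $\varphi$, apply Proposition 2 with $\varepsilon=\gamma/4$, and accept if $\varphi$ is declared unsatisfiable. Otherwise guess $\theta\in\{0,1\}^{S(D)}$, estimate $\mathrm{adv}(h_\theta)$ from $r$ samples of each distribution, and accept if the estimate is at least $\gamma/2$.

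If $\varphi$ is unsatisfiable, some $\theta$ has advantage at least $\gamma$. If $\varphi$ is satisfiable, every $\theta$ has advantage at most $\gamma/4$, because every $h_\theta$ is monotonic.

For a fixed pair $(\varphi,\theta)$, Hoeffding's inequality bounds the probability of an estimation error above $\gamma/5$ by $2e^{-\Omega(\gamma^2r)}$. There are $2^{O(n\log n)+S(D)}$ pairs. With $r=O((n\log n+S(D))/\gamma^2)$, one choice of the samplers' randomness is therefore accurate for all pairs.

Fixing that choice gives a nondeterministic circuit of size $\mathrm{poly}(n,S(D))$ that accepts exactly the unsatisfiable formulas. This proves part 2 and the forward direction of part 1.

For the converse, assume $\mathrm{coNP}\subseteq\mathrm{NP}/\mathrm{poly}$. Monotonicity on $\{0,1\}^D$ of a cubic with rational coefficients is a coNP property. It therefore has polynomial-length certificates that are checked by polynomial-size circuits. Let $\theta$ consist of a cubic and a certificate. Define $h_\theta$ to be the cubic clipped to $[0,1]$ if the certificate is accepted, and 0 otherwise. This is a guaranteed architecture.

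Being monotonic and fitting a given task are linear conditions on the $O(D^3)$ coefficients of a multilinear cubic. All entries and right-hand sides of these conditions lie in $\{0,\pm1\}$. By Cramer's rule, a feasible system of this kind has a rational solution with $\mathrm{poly}(D)$ bits. So every task fitted by a member of $\mathcal C_1$ has a $\theta$ of polynomial length with advantage 1. $\square$

### A.4 THE UPPER BOUNDS

*Proof of Proposition 5.* Write $f_{ji}(v',v)=f_{ij}(v,v')$. The other features vary independently, so the sum is monotonic exactly when, for every $i$ and every $v<V-1$,

$$\sum_{j\ne i}\min_{v'}\big(f_{ij}(v+1,v')-f_{ij}(v,v')\big)\ge0 .$$

Replace each minimum by a variable constrained to be at most each of its arguments. This gives a linear system of size $O(D^2V^2)$.

Linear programming then finds a monotonic pairwise lattice $f$ that equals the label on every sampled point. Output $\mathbb 1[f\ge1/2]$, which is monotonic. These classifiers have VC dimension $O(D^2V^2)$. So $\mathrm{poly}(D,V,1/\varepsilon)$ examples give error at most $\varepsilon/2$ with probability at least $2/3$ (Blumer et al., 1989), and hence advantage at least $1-\varepsilon$.

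For $V=2$, let $b_{ij}$ be the coefficient of $x_ix_j$. Adjusting the linear part, write

$$f=a_0+\sum_ia_ix_i+\sum_{b_{ij}>0}b_{ij}x_ix_j+\sum_{b_{ij}<0}b_{ij}(1-x_i)(1-x_j).$$

Each quadratic term is a monotonic product. The minimum of $\partial f/\partial x_i$ over the cube is $a_i$, so $a_i\ge0$ and the linear terms are monotonic too. $\square$

*Proof of Proposition 6.* Put $\eta=\varepsilon/D$. A *$d$-slice* is a function obtained from $f$ by fixing its first $d$ features. Write $f_{\mathbf x,d}$ for the slice determined by $\mathbf x$. The $d$-slices lie in the unit ball, in the maximum norm, of a space of dimension at most $M$. A maximal $\eta$-separated set $\mathcal N_d$ of $d$-slices therefore has at most $(3/\eta)^M$ members, and every $d$-slice is within $\eta$ of one of them. Note that $\mathcal N_0=\{f\}$ and $\mathcal N_D\subseteq[-1,1]$.

For $g\in\mathcal N_{d-1}$ and a value $v$, the function $g(v,\cdot)$ is a $d$-slice. Choose $\mathrm{next}(g,v)\in\mathcal N_d$ within $\eta$ of it. Let $t_{d,v}(\mathbf x)$ be $1$ if $\mathbf x[d]\ge v$ and $-1$ otherwise. Set $E_{0,f}=1$ and

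$$E_{d,g'}=\max_{(g,v):\ \mathrm{next}(g,v)=g'}\min(E_{d-1,g},\,t_{d,v}),\qquad h=\max_{g\in\mathcal N_D}\min(g,\,E_{D,g}),$$

where an empty maximum is $-1$. This uses $O(DV(3/\eta)^M)$ gates.

Two statements hold by induction on $d$. First, $E_{d,g'}(\mathbf x)=1$ implies $f_{\mathbf x,d}\ge g'-d\eta$. Indeed, for a pair $(g,v)$ attaining the maximum we have $\mathbf x[d]\ge v$, so monotonicity of $f$ gives

$$f_{\mathbf x,d}\ \ge\ f_{\mathbf x,d-1}(v,\cdot)\ \ge\ g(v,\cdot)-(d-1)\eta\ \ge\ g'-d\eta .$$

Second, some $g'$ with $E_{d,g'}(\mathbf x)=1$ is within $d\eta$ of $f_{\mathbf x,d}$. To find it, follow $\mathrm{next}$ with $v=\mathbf x[d]$ at each step.

At $d=D$, the first statement gives $h\le f+\varepsilon$ and the second gives $h\ge f-\varepsilon$. $\square$
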